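# Locality Singles Out the Negative-Exponential Source in Categorical Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Under argmax projection, the source of a one-hot flow affects only the timing of the induced discrete flow. This paper shows that its effect on the functions a model must learn is much larger, and that one source is distinguished. We study copy targets, whose tokens are tuples of independent uniform labels shared between positions. Among i.i.d. sources satisfying a mild integrability condition, only the negative exponential has a local denoiser on every copy target. For each other source, including the Gaussian and the uniform, we construct sparse copy targets over a fixed vocabulary with a set of hard times. At these times the exact denoiser is nearly perfect, while every predictor of sublinear receptive field or polynomial degree is nearly useless. We also separate one-step maps. On expander targets with a large fixed vocabulary, the negative-exponential flow map has approximations of bounded receptive field, whereas the Gaussian flow map has none of sublinear degree. No complexity assumption is used.

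## 1 Introduction

A continuous flow for categorical data transports a source distribution to one-hot sequences. A network learns its denoiser, or, for one-step generation, its flow map (Lee et al., 2026). How hard these functions are to represent depends on the data and on the source.

Haxholli (2026), building on Sahoo et al. (2025), showed that the argmax of a convex interpolant is a discrete convex interpolant. The source enters through one scalar coefficient, which depends on the vocabulary size for Gaussian and uniform sources but not for the negative exponential. A pilot experiment there found better one-step generation with the two non-Gaussian sources. Yet after a change of time all three sources induce the same discrete flow. Does the source matter in a way that no change of time can remove, and is any source preferable in principle?

We answer both questions for a simple kind of dependence. In a copy target, each token lists some independent random labels, and tokens that list the same label must agree on it. Such targets are trivial to sample.

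Our main result is a rigidity theorem. With the negative-exponential source, a position is denoised exactly by looking at the positions that share a label with it. Every other regular source turns the denoising of some copy target into a planted constraint satisfaction problem. Solving that problem requires interactions among a constant fraction of all positions. Consequently, a regular source preserves locality on copy targets if and only if its duality coefficient is independent of the vocabulary size.

Our second result concerns the map from noise to samples. On an expander target with a large vocabulary, the Gaussian flow selects a nearly optimal solution of a random optimization problem defined by its seed. Resampling a small fraction of the seed then changes almost every output token. The negative-exponential flow map for the same target is local, uniformly in length and vocabulary size.

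Section 2 fixes notation and reviews earlier work. Section 3 states the results, and the appendices prove them.

## 2 Background and Notation

### 2.1 One-hot flows

Let $X\sim q$ take values in $[V]^L$, with one-hot encoding $e(X)\in\mathbb R^{LV}$. Superscripts denote positions, and $y^i[x]$ is coordinate $x$ of block $i$. The source $Z$ is independent of $X$ and has i.i.d. coordinates with density $f$. We write $F$ for their distribution function and $\zeta$ for one coordinate.

Dividing the interpolant $(1-\tilde k_t)Z+\tilde k_te(X)$ by $1-\tilde k_t$ gives
$$Y_c=Z+c\,e(X),\qquad c=\frac{\tilde k_t}{1-\tilde k_t}.$$
We use $c$ as time, so the choice of continuous schedule plays no role. The denoiser, the generative flow and the one-step map are
$$D_c(y)=\mathbb E[e(X)\mid Y_c=y],\qquad \dot y(c)=D_c(y(c)),\quad y(0)=Z,\qquad \Phi(Z)=\lim_{c\to\infty}\frac{y(c)}c.$$
The two-time denoiser of Lee et al. (2026) contains $D_c$ on its diagonal and $\Phi$ at the time pair $(0,1)$.

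A source is *negative exponential* if $f(z)=\beta e^{\beta(z-z_+)}\mathbf 1\{z<z_+\}$ for some $\beta>0$ and $z_+\in\mathbb R$.

### 2.2 Flow duality

Haxholli (2026) proved that, given the source and target tokens, $\operatorname{argmax}Y^i_c$ equals the target token with weight $k^{(V)}(c)$ and the source token with the remaining weight. The coefficient satisfies
$$\mathbb E\,F(\zeta+c)^{V-1}=k^{(V)}(c)+\frac{1-k^{(V)}(c)}V. \tag{1}$$
For the negative exponential, $k^{(V)}(c)=1-e^{-\beta c}$.

### 2.3 Copy targets and predictors

Let $W_1,\dots,W_N$ be independent uniform *labels* in $[Q]$, and let $S_1,\dots,S_L\subset[N]$. In a *copy target*, $X^i$ is the image of $(W_v)_{v\in S_i}$ under a fixed injection into $[V]$. Distinct positions are *neighbors* if they share a label.

A predictor $g:\mathbb R^{LV}\to\mathbb R^{LV}$ has *order at most $r$* if it is a finite sum of square-integrable functions, each depending on at most $r$ input blocks. It may depend arbitrarily on the time, source and target. This is the coordinate degree of Kunisky (2025). It covers predictors in which each output reads $r$ positions, even adaptively, and polynomials of degree $r$ in arbitrary per-position features.

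The per-token squared loss and cross-entropy are
$$\frac1L\,\mathbb E\|g(Y_c)-e(X)\|^2,\qquad -\frac1L\sum_i\mathbb E\log\operatorname{softmax}(g^i(Y_c))[X^i].$$

### 2.4 Hardness of denoising

The closest earlier work is Montanari and Vu (2025). Under an information-computation gap conjecture, they show that Gaussian denoising is intractable for a target that is easy to sample. Hu et al. (2025) relate nonlocal denoisers to phase transitions. Ghio et al. (2024) and Bhatt et al. (2026) compare Gaussian noise with masking on spin glasses and random formulas, where masking can be the worse choice. These works treat particular noise laws, whereas we classify sources. Agarwal and Kim (2026) compute the Gaussian flow map for palindromes, a copy target on which that map is local.

Our proofs adapt several known ideas. The exponential clocks in Appendix A are those of the next reaction method (Gibson and Bruck, 2000), and the decreasing-path argument follows Nguyen and Onak (2008). Appendix B combines limited independence with expansion as in Benabbas et al. (2012) and Kothari et al. (2017), after a correction step in the spirit of Alon et al. (2003). Appendix C uses the overlap gap method (Gamarnik and Sudan, 2017; Gamarnik et al., 2020) with the positive-correlation argument of Huang and Sellke (2025).

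## 3 Locality and Source Geometry

### 3.1 The only source with a local denoiser

Call position $i$ *exposed* if a coordinate of $Y^i_c$ lies outside $\Sigma=\{f>0\}$. Almost surely that coordinate is $X^i$. Positions are exposed independently, and independently of $X$, with probability $\rho_c=\mathbb P(\zeta+c\notin\Sigma)$. When $\rho_c<1$, define
$$\ell_c(y)=\frac{f(y-c)}{(1-\rho_c)f(y)}\quad(y\in\Sigma),\qquad b_c=\mathbb E\sqrt{\ell_c(\zeta)}.$$
Given $X^i=x$, an unexposed block has density $\ell_c(y^i[x])$ relative to the source. Since $\mathbb E\ell_c(\zeta)=1$, we have $b_c\le1$, with equality exactly when $\ell_c(\zeta)=1$ almost surely.

**Lemma 3.1 (Vocabulary independence).** *The following are equivalent.*

1. *The source is negative exponential.*
2. *For every $c>0$, the coefficient $k^{(V)}(c)$ is the same for all $V\ge2$.*
3. *$b_c=1$ for all sufficiently small $c>0$.*

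Thus only the negative exponential leaves unexposed positions uninformative. This makes its flow local.

**Lemma 3.2 (Locality).** *Take a negative-exponential source and any copy target.*

1. *$D^i_c$ depends only on the blocks at $i$ and its neighbors.*
2. *$\Phi(Z)$ exists almost surely and encodes a sample of $q$. Suppose each position has at most $\Delta$ neighbors. For every $R\ge1$, there is a function of the seed blocks within $2R$ neighbor steps of $i$ that equals $\Phi^i(Z)$ except with probability at most $2(2\Delta)^{2R}/(R+1)!$.*

Call $f$ *regular* if $\mathbb E[\ell_c(\zeta)\log^+\ell_c(\zeta)]<\infty$ for all sufficiently small $c>0$. Gaussian, uniform, exponential, Laplace, logistic, Gumbel, beta and Student densities are regular. No smoothness or unimodality is required.

**Theorem 3.3 (Rigidity).** *Let $f$ be regular and not negative exponential, and let $\varepsilon\in(0,1)$. There exist $V$, $\delta>0$ and a bounded set $I\subset(0,\infty)$ of positive measure with the following property. For every large $L$, there is a copy target on $[V]^L$, with $O(\log L)$ neighbors per position, such that for $c$ uniform on $I$:*

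1. *the exact denoiser has squared loss and cross-entropy at most $\varepsilon$;*
2. *every predictor of order at most $\delta L$ has squared loss at least $1-\varepsilon$;*
3. *all logits of order at most $\delta L$ have cross-entropy at least $1/\varepsilon$.*

The zero predictor has squared loss $1$. On the same targets, the negative-exponential denoiser has order $O(\log L)$ at every time.

**Remark 3.4 (The three source families).** The standard Gaussian has $b_c=e^{-c^2/8}$. The uniform source of width one has $b_c=\sqrt{1-c}$ for $c<1$, because an unexposed block rules out some tokens. Theorem 3.3 applies to both. In particular, bounded support does not ensure locality, and neither does convergence of $k^{(V)}$ to a nondegenerate limit as $V\to\infty$.

### 3.2 One-step maps

Let $G$ be a $d$-regular graph on $[L]$ whose edge boundaries satisfy
$$|\partial A|\ge h\min(|A|,L-|A|)\quad\text{for all }A\subset[L],$$
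where $0<h\le d$. Such graphs exist with $d=3$ and fixed $h$ for all large even $L$ (Bollobás, 1988). The *expander target* places a label from $[Q]$ on each edge. Each token lists the labels of its incident edges, so $V=Q^d$.

Say that $f$ has *exponential-power tails* if it is positive and locally Lipschitz, and $-\log f(z)/|z|^\gamma\to\alpha$ as $|z|\to\infty$ for some $\alpha,\gamma>0$. Gaussian, Laplace and logistic densities qualify.

**Theorem 3.5 (Chaotic one-step maps).** *Let $f$ have exponential-power tails, and let $\varepsilon\in(0,1)$. For $Q\ge Q_0(f,d,h,\varepsilon)$ and $L\ge L_0(\varepsilon)$, the one-step map of every expander target has the following properties.*

1. *Resample the seed on any fixed set of at least $\varepsilon L$ positions. With probability at least $1-\varepsilon$, fewer than $\varepsilon L$ output tokens stay the same.*
2. *Every predictor $g$ of order at most $L/(40\log(4/\varepsilon))$ satisfies*
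$$\frac1L\,\mathbb E\|g(Z)-\Phi(Z)\|^2\ge1-\varepsilon.$$

For the negative exponential, Lemma 3.2 makes this error at most $\varepsilon$ with an order depending only on $d$ and $\varepsilon$.

**Remark 3.6 (Lipschitz networks).** For the Gaussian source, the bound also covers dense networks. If $g$ is $\Lambda$-Lipschitz, its Hermite components of degree above $r$ have total squared norm at most $\mathbb E\|\nabla g\|_F^2/r\le LV\Lambda^2/r$. Hence, for fixed $V$, every network with $\Lambda=o(\sqrt L)$ has error at least $1-\varepsilon-o(1)$.

## 4 Conclusion

Sources with the same discrete dual can require very different models. Among regular i.i.d. sources, vocabulary independence of the duality coefficient characterizes the one source whose denoiser stays local on copy targets. Replacing it by a Gaussian can raise the order needed to approximate the one-step map from bounded to linear.

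The results are worst-case statements with large, unoptimized constants. They concern approximation of the exact denoiser and flow map by predictors of limited order, and do not exclude all polynomial-time algorithms or other generators for the same targets. Whether the uniform source can have a chaotic one-step map remains open.

## A Locality Proofs

### A.1 Proof of Lemma 3.1

For a negative exponential, $\ell_c=1$ and $k^{(V)}(c)=1-e^{-\beta c}$. So (1) of the lemma implies (2) and (3). For the converses, let $z_+=\sup\{y:F(y)<1\}$. We show that each of (2) and (3) gives
$$F(y-c)=\lambda(c)F(y)\qquad\text{for all }y<z_+\text{ and small }c>0, \tag{2}$$
with $\lambda(c)$ independent of $y$.

Suppose $k=k^{(V)}(c)$ does not depend on $V$. By equation (1), $F(\zeta+c)$ has the moments, and hence the law, of $(1-k)\,\mathrm{Unif}[0,1]+k\delta_1$. For $y<z_+$,
$$\{F(\zeta+c)<F(y)\}\subset\{\zeta+c\le y\}\subset\{F(\zeta+c)\le F(y)\}.$$
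Both outer events have probability $(1-k)F(y)$, which proves equation (2).

Suppose instead that $b_c=1$ for small $c$. Then $f(y-c)=(1-\rho_c)f(y)>0$ for almost every $y\in\Sigma$. Thus $\Sigma-c\subset\Sigma$ up to null sets for small $c$, and by iteration for all $c>0$. By Fubini's theorem, $\Sigma=(-\infty,z_+)$ up to a null set. Integration gives equation (2).

Continuity of $F$ makes $\lambda(c)$ positive for small $c$. So $F>0$ on $(-\infty,z_+)$, and the increments of $\log F$ there do not depend on the base point. Hence $\log F$ is affine. It is nonconstant and bounded above, so $z_+<\infty$ and $F(y)=e^{\beta(y-z_+)}$. ∎

### A.2 Proof of Lemma 3.2

Shift the source so that $z_+=0$. Since $\ell_c=1$, the posterior is $q$ conditioned on the exposed tokens. It fixes their labels and leaves the other labels independent and uniform. This proves part 1.

Between exposures the velocity is therefore constant, so the flow is piecewise linear. Suppose that, given the exposures so far, the gaps $-y^j[x]$ at the $u$ unexposed positions are i.i.d. $\mathrm{Exp}(\beta)$. This holds initially. The gaps close after independent exponential times of rates $\beta D^j[x]$, which sum to $\beta$ at each position.

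The next exposure thus occurs after an $\mathrm{Exp}(\beta u)$ time, at an independent uniform unexposed position $j$, with a token drawn from $D^j$. By memorylessness, the remaining gaps are again i.i.d. $\mathrm{Exp}(\beta)$. It follows that the exposure times are i.i.d. $\mathrm{Exp}(\beta)$. Each exposure gives fresh uniform values to the labels not yet fixed, and the block then moves in the direction of its token. So $\Phi(Z)$ exists and encodes a sample of $q$.

Now run a second flow from the same seeds, using only the positions within distance $2R$ of $i$. These positions also form a copy target. Call one of them *discrepant* if its exposure time or token differs between the runs, and let $\sigma_j$ be the earlier of its two exposure times.

A discrepant position $j$ at distance less than $2R$ has a discrepant neighbor $j'$ with $\sigma_{j'}<\sigma_j$. Otherwise block $j$ would have the same velocity in both runs until $\sigma_j$, and hence the same exposure.

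If $i$ is discrepant, some path of $2R+1$ distinct positions starting at $i$ therefore has decreasing $\sigma$. At least $R+1$ of these values are exposure times from the same run. A union bound over the path, the run and the subset gives probability at most
$$\Delta^{2R}\cdot2\binom{2R+1}{R+1}\frac1{(R+1)!}\le\frac{2(2\Delta)^{2R}}{(R+1)!}.\qquad∎$$

## B Proof of Theorem 3.3

Each token will contain about $a$ labels that no exposed token reveals. Together, the unexposed blocks determine almost all these labels. We then supply side information after which no small collection of other blocks says anything more about a typical token.

### B.1 The target

Translation is continuous in $L^1$ and $L^2$. Hence $\rho_c$ and $b_c$ are continuous for small $c$, and $\rho_c\to0$ as $c\to0$. By Lemma 3.1, there are $\kappa>0$ and an interval of small times on which
$$\rho_c\le\varepsilon/4,\qquad b_c^2\le1-\kappa.$$
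By regularity and Egorov's theorem, this interval contains a set $I_1$ of positive measure with
$$\sup_{c\in I_1}\ s\,\mathbb E\big[\ell_c(\zeta)\mathbf 1\{\log\ell_c(\zeta)>s\}\big]\longrightarrow0\qquad(s\to\infty). \tag{3}$$

Set $K=\lceil8/\kappa\rceil$, and let $a$ be a large integer. Choose $\rho_*\ge0$ and $I\subset I_1$ of positive measure such that $|\rho_c-\rho_*|\le1/(20Ka)$ on $I$. Put
$$n=\lceil ae^{Ka\rho_*}\rceil,\qquad V=2^n,\qquad N=\lceil nL/(Ka)\rceil.$$
Labels take values in $\{\pm1\}$. Each $S_i$ is the set of outcomes of $n$ independent uniform draws from $[N]$.

Fix $c\in I$ and omit it from the notation. A term $o_L(1)$ vanishes as $L\to\infty$ with $a,c$ fixed. A term $o_a(1)$ vanishes as $a\to\infty$, uniformly in $L$ and $c$.

Let $U$ be the set of labels in no exposed token. Put $T_i=S_i\cap U$ and $\nu=n|U|/N$. We have $\mathbb E|U|/N\to e^{-Ka\rho}$, and each position changes $|U|$ by at most $n$. By bounded differences, with probability $1-o_L(1)$, at least $L/2$ positions are unexposed and
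$$0.9a\le\nu\le1.1a,\qquad 0.9L/K\le|U|\le1.1L/K. \tag{4}$$

In B.2–B.4 we condition on the exposed positions, their draws and the labels outside $U$, and assume this event. The other draws remain independent and uniform. For unexposed $i$, the size $|T_i|$ is at most a $\mathrm{Bin}(n,\nu/n)$ variable, with equality except with probability $o_L(1)$. In particular, $\mathbb E|T_i|^2\le2a^2$. Given their sizes, the $T_i$ are independent uniform subsets of $U$.

### B.2 The exact denoiser recovers the tokens

Consider the assignment obtained by flipping $W$ on a fixed set of $j$ labels in $U$. It changes a given unexposed token with probability
$$p_j=1-(1-j/N)^n\ge\tfrac12\min(1,\nu j/|U|).$$
At a changed token, the square root of the likelihood ratio of this assignment to $W$ has mean $b^2$. By Markov's inequality, the assignment is at least as likely as $W$ with probability at most
$$(1-\kappa p_j)^{L/2}\le e^{-\min(|U|,\nu j)},$$
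where we used $\kappa L/4\ge|U|$.

Sets with $j\ge|U|/\nu$ contribute at most $(2/e)^{|U|}$ in total. Sets with $a^{-8}|U|\le j<|U|/\nu$ contribute at most $\sum_{j\ge a^{-8}|U|}(ea^8e^{-\nu})^j$. Both bounds are $o_L(1)$ for large $a$. So maximum likelihood errs on at most $a^{-8}|U|$ labels with probability $1-o_L(1)$.

Let $\deg(v)$ count the draws of $v$ at unexposed positions. Then $\mathbb E\deg(v)^2\le2K^2a^2$. By Cauchy–Schwarz, any $a^{-8}|U|$ labels of $U$ meet at most
$$\Big(a^{-8}|U|\sum_{v\in U}\deg(v)^2\Big)^{1/2}$$
tokens. The mean of this quantity is at most $2L/a^3$. The average token error probability is therefore $p\le2/a^3+o_L(1)$.

Given $Y$ and the sets $(S_j)$, token $i$ has at most $2^{|T_i|}$ possible values. With $h_2$ the binary entropy, Fano's argument and Cauchy–Schwarz give
$$\frac1L\sum_iH\big(X^i\mid Y,(S_j)\big)\le h_2(p)+\sqrt{2a^2p}+o_L(1)\le o_a(1)+o_L(1). \tag{5}$$
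The left side is the cross-entropy of the exact denoiser, averaged over the target. It bounds the squared loss because $1-x\le-\log x$.

### B.3 Balancing a block

Put $m=\lfloor a/400\rfloor$. Using auxiliary independent coins, we declare some unexposed positions *kept*. Positions with $|T_i|\notin[a/2,2a]$ are never kept.

For any other unexposed position, let $M=2^{|T_i|}$. Each $u\in\{\pm1\}^{T_i}$, together with the known labels, specifies a token $x(u)$. Define
$$\lambda_u=\ell(Y^i[x(u)])\,\mathbf 1\{\ell(Y^i[x(u)])\le\sqrt M\},\qquad \hat\lambda(A)=\sum_u\lambda_u\chi_A(u),$$
where $\chi_A(u)=\prod_{v\in A}u_v$. Call the block *balanced* if $\hat\lambda(\emptyset)>0$ and
$$\sum_{1\le|A|\le2m}|\hat\lambda(A)|\le a^{-2}\hat\lambda(\emptyset).$$

For a balanced block, the matrix $\big(\hat\lambda(A\triangle A')/\hat\lambda(\emptyset)\big)_{|A|,|A'|\le m}$ is within $a^{-2}$ of the identity in the $\ell^1$ operator norm. Inverting it gives a unique multilinear polynomial $\omega$ of degree at most $m$ such that
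$$\sum_u\lambda_u\omega(u)\chi_A(u)=\hat\lambda(\emptyset)\mathbf 1\{A=\emptyset\}\qquad(|A|\le m).$$
The Neumann series gives $\|\omega-1\|_\infty\le2a^{-2}$.

If the block is balanced and $\ell(Y^i[X^i])\le\sqrt M$, keep the position with probability $\omega(W_{T_i})/(1+2a^{-2})$. Otherwise do not keep it. Given $W_{T_i}=u$, the subprobability density of a kept block relative to the source is
$$\phi_i(y,u)=\mathbf 1\{y\text{ is balanced}\}\,\frac{\lambda_u\omega(u)}{1+2a^{-2}}.$$
It has two properties.

**(P1)** For each $y$, the Fourier coefficients of $\phi_i(y,\cdot)$ of degrees $1,\dots,m$ vanish.

**(P2)** The probability of being kept does not depend on the label values.

Property (P1) is the definition of $\omega$. For (P2), the entries $\lambda_u$ are i.i.d. under the source, whatever the known labels. Multiplying their indices by a fixed sign vector preserves balancedness and, by uniqueness, translates $\omega$. So the integral of $\phi_i(\cdot,u)$ is constant.

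We next bound the probability of not being kept. By (3),
$$\tau:=\mathbb E[\ell(\zeta)\mathbf 1\{\ell(\zeta)>\sqrt M\}]=o_a(1)/a,$$
and $\tau$ is the probability that the true entry is truncated. The true entry of $\lambda$ is at most $\sqrt M$. The others are independent, with mean $1-\tau$ and variance at most $\sqrt M$. Hence, for $A\ne\emptyset$,
$$\mathbb E|\hat\lambda(A)|\le\sqrt M+1+M^{3/4}\le3M^{3/4}.$$

Since $2m\le|T_i|/100$, at most $M^{1/8}$ sets have size at most $2m$. By Chebyshev's inequality, $\hat\lambda(\emptyset)\ge M/2$ except with probability $O(M^{-1/2})$. By Markov's inequality, the position therefore fails to be kept with probability at most
$$\tau+4a^{-2}+O(a^2M^{-1/8})=o_a(1)/a.$$

Let $B_0$ be the union of the $T_i$ over positions that are not kept. By Chernoff's bound, an unexposed position has $|T_i|\notin[a/2,2a]$ with probability $e^{-\Omega(a)}+o_L(1)$. Consequently,
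$$\mathbb E|B_0|\le(o_a(1)+o_L(1))L. \tag{6}$$

### B.4 Expansion

For a set $J$ of positions, write $T(J)=\bigcup_{i\in J}T_i$ and $\|J\|=\sum_{i\in J}|T_i|$. Put
$$x_*=8^{-5000},\qquad\sigma=\frac{x_*}{5K},\qquad r=\lfloor\sigma L/a\rfloor.$$
We claim that, with probability $1-o_L(1)$, every set $J$ of at most $2r$ unexposed positions with all $|T_i|\le2a$ satisfies
$$\|J\|-|T(J)|\le m|J|/8. \tag{7}$$

Condition on the sizes, fix $J$ with $|J|=j$, and reveal the elements of its sets one at a time. Each repeats an element of an earlier set with conditional probability at most $x_j:=2aj/|U|\le x_*$. So (7) fails with probability at most $4^{aj}x_j^{mj/8}$.

There are at most $(eL/j)^j\le(7aK/x_j)^j$ choices of $J$. For large $a$ we have $m/8-2\ge a/5000$, so the total for size $j$ is at most $(7aK2^{-a}x_j)^j\le x_j^j$. The sum over $j$ tends to zero by dominated convergence, proving the claim.

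For large $a$ and $L$, we have $mr/8\ge\sigma L/4000$, and $\sigma$ does not depend on $a$. By (6), the claim and the bound $|B_0|\le mr/8$ hold together with probability $1-o_a(1)-o_L(1)$.

On this event, choose $J_*$ by a fixed rule to maximize
$$\psi(J)=\|J\|-|T(J)\setminus B_0|-m|J|/4$$
over sets of at most $2r$ kept positions. By (7),
$$0\le\psi(J_*)\le|B_0|-m|J_*|/8,$$
so $|J_*|\le r$. Set $B=B_0\cup T(J_*)$, and let $\mathcal F$ consist of the kept positions outside $J_*$. Comparing $J_*\cup J$ with $J_*$ gives
$$\|J\|-|T(J)\setminus B|\le m|J|/4\qquad(J\subset\mathcal F,\ |J|\le r). \tag{8}$$

If any of the preceding events fails, put $\mathcal F=\emptyset$ and $B=U$. Removing the conditioning,
$$\mathbb E|\mathcal F|/L\ge1-\varepsilon/4-o_a(1)-o_L(1). \tag{9}$$

### B.5 Small sets of blocks give no further information

Fix the sets $(S_i)$. Let $\mathcal G$ record the exposed and kept positions, all labels outside $U\setminus B$, and all blocks outside $\mathcal F$.

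By (P2), the exposed and kept sets are independent of $W$. They determine $U$, $B$ and $\mathcal F$. No token outside $\mathcal F$ contains a label of $U\setminus B$. Hence, given $\mathcal G$, the remaining labels and blocks have joint density proportional to
$$\prod_{j\in\mathcal F}\phi_j(Y^j,W_{T_j})$$
relative to uniform labels and source blocks.

Let $i\in J\subset\mathcal F$ with $|J|\le r$. By (P2), integrating out the blocks in $\mathcal F\setminus J$ deletes their factors.

Call a label of $T_j$ *private* if it lies neither in $B$ nor in any other $T_{j'}$ with $j'\in J$. A label that occurs $s$ times contributes $s$ to the left side of (8) if it lies in $B$, and $s-1$ otherwise. So there are at most $m|J|/2$ nonprivate occurrences.

If $|J|\ge2$, some $j\in J\setminus\{i\}$ therefore has at most $m$ nonprivate labels. By (P1), summing $\phi_j$ over its private labels leaves a factor that does not depend on any remaining label. Remove $j$ and repeat until only $i$ remains.

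Thus the law of $X^i$ given $\mathcal G$ and $(Y^j)_{j\in J}$ is a vector $\pi_i$ that **does not depend on $J$**. It is obtained from $\phi_i(Y^i,\cdot)$ by fixing the labels in $T_i\cap B$. By (8), there are at most $m/4$ of these. By (P1), any $m'=\lfloor m/2\rfloor$ further labels of $T_i$ remain uniform, so $\max_x\pi_i[x]\le2^{-m'}$.

Let $g$ have order at most $r-1$. For a summand depending on the positions in $A$, take $J=(A\cap\mathcal F)\cup\{i\}$. Conditioning each summand separately and adding gives
$$\mathbb E\big[\langle g^i(Y),e(X^i)-\pi_i\rangle\mathbf 1\{i\in\mathcal F\}\big]=0.$$
Both losses are nonnegative and affine in $e(X^i)$. Restricting to $\{i\in\mathcal F\}$, replacing $e(X^i)$ by $\pi_i$, and minimizing pointwise yields
$$\begin{aligned}
\mathbb E\|g^i(Y)-e(X^i)\|^2&\ge\mathbb E[(1-\|\pi_i\|^2)\mathbf 1\{i\in\mathcal F\}]\ge(1-2^{-m'})\,\mathbb P(i\in\mathcal F),\\
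-\mathbb E\log\operatorname{softmax}(g^i(Y))[X^i]&\ge\mathbb E[H(\pi_i)\mathbf 1\{i\in\mathcal F\}]\ge m'\log2\;\mathbb P(i\in\mathcal F).
\end{aligned}\tag{10}$$

### B.6 Fixing the target

Add $1-\mathbb E[|\mathcal F|/L\mid(S_i)]$ to the exact denoiser's cross-entropy, and average over $c\in I$. By (5), (9) and the reverse Fatou lemma, this nonnegative quantity has mean at most $\varepsilon/3$ when $a$, and then $L$, is large.

With probability $1-o_L(1)$, every label is drawn at most $\log L$ times, because $N(eKa/\log L)^{\log L}\to0$. Some target therefore has at most $n\log L$ neighbors per position and makes the quantity at most $\varepsilon/2$.

Part 1 follows. For large $a$, inequality (10) gives parts 2 and 3 with $\delta=\sigma/(2a)$. ∎

## C Proof of Theorem 3.5

Here $\rho_c=0$ and $\ell_c(y)=f(y-c)/f(y)$. Let $A(x,x')$ be the set of positions at which two sequences agree. A set $A$ of vertices meets $(d|A|+|\partial A|)/2$ edges. Put
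$$c_V=\Big(\frac{\log V}{2\alpha}\Big)^{1/\gamma},\qquad\eta=\frac{\varepsilon h}{64d},$$
and fix $\theta\in(0,1)$ with $\theta^{2\gamma}>1-2\eta$.

### C.1 The posterior is diffuse before time $\theta c_V$

For $\lambda\ge0$, define
$$\Xi_\lambda=\sum_xq(x)e^{\lambda|A(x,X)|}\prod_i\ell_c(Y^i_c[x^i]).$$
Then $\mathbb E\log\Xi_0\ge0$, since it is the relative entropy of $Y_c$ with respect to $Z$. Jensen's inequality under the posterior gives
$$\lambda\,\mathbb E\|D_c(Y_c)\|^2=\lambda\,\mathbb E\langle D_c(Y_c),e(X)\rangle\le\mathbb E\log(\Xi_\lambda/\Xi_0)\le\mathbb E\log\Xi_\lambda.$$

Condition on $X$ and the coordinates $Z^i[X^i]$. For each $x$, the factors with $x^i\ne X^i$ are independent with mean one. Also $q\{x:A(x,X)=A\}\le V^{-|A|/2}$. Applying Jensen's inequality again and summing over $A$,
$$\lambda\,\mathbb E\|D_c(Y_c)\|^2\le L\,\mathbb E\log\Big(1+e^\lambda V^{-1/2}\frac{f(\zeta)}{f(\zeta+c)}\Big).$$

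For every $\alpha'>\alpha$, the tail assumption provides $C$ such that
$$\log\frac{f(z)}{f(z+c)}\le\alpha'c^\gamma+C(1+|z|^\gamma)\qquad(z\in\mathbb R,\ c\ge0).$$
Choose $\alpha'=\alpha(1+\theta^\gamma)/(2\theta^\gamma)$ and $\lambda=\frac14(1-\theta^\gamma)\log V$. For $c\le\theta c_V$ we have $\alpha'c^\gamma+\lambda\le\frac12\log V$. Hence
$$\frac1L\,\mathbb E\|D_c(Y_c)\|^2\le\frac{C'}{\log V}\qquad(c\le\theta c_V), \tag{11}$$
where $C'$ depends only on $f$ and $\theta$.

### C.2 The output selects large seed coordinates

We use a standard fact. A weakly continuous family of probability measures solving the continuity equation for a bounded, locally Lipschitz velocity is transported by its flow (Ambrosio et al., 2008, Proposition 8.1.8). It applies to $D_c$, so $y(c)$ has the law of $Y_c$.

The probabilities $\mathbb P(\|Z\|_\infty>\sqrt j)$ are summable in $j$. By Borel–Cantelli, $y(c)/c$ almost surely approaches the set of one-hot sequences along integer times, and along all times because its velocity is bounded. By continuity it converges to one of them. Thus $\Phi(Z)=e(\hat X)$ with $\hat X\sim q$.

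The function $y^i(c)[\hat X^i]-c$ is nonincreasing. For large $c$ it equals $\max_xy^i(c)[x]-c$, which converges in law to $\zeta$. Its limit $\xi_i$ therefore has density $f$. Integrating its derivative gives
$$Z^i[\hat X^i]=\xi_i+\int_0^\infty\big(1-D^i_c(y(c))[\hat X^i]\big)\,dc\ \ge\ \xi_i+\theta c_V-\int_0^{\theta c_V}\|D^i_c(y(c))\|\,dc.$$

By (11), the expectation of the last integral, averaged over $i$, is $o(c_V)$. Markov's inequality gives
$$\frac1L\sum_i\mathbb P\big(Z^i[\hat X^i]<\theta^2c_V\big)\to0\qquad(V\to\infty),$$
uniformly in $L$ and $G$.

Say that $x\in\operatorname{supp}q$ *fits* a seed $z$ if $z^i[x^i]\ge\theta^2c_V$ at all but at most $\eta L$ positions. For large $V$,
$$\mathbb P(\hat X\text{ fits }Z)\ge1-\eta,\qquad\mathbb P(\zeta\ge\theta^2c_V)=V^{-\theta^{2\gamma}/2+o(1)}\le V^{-1/2+\eta}. \tag{12}$$

### C.3 An overlap gap

Obtain $Z'$ by resampling $Z$ on a fixed set $M$ of positions. The number of pairs $x,x'\in\operatorname{supp}q$ with agreement set $A$ is at most
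$$V^{L-|A|/2-|\partial A|/(2d)}.$$
For such a pair, the coordinates $Z^i[x^i]$ and $Z'^i[x'^i]$ comprise $2L-|A\setminus M|$ independent variables. If $x$ fits $Z$ and $x'$ fits $Z'$, at most $2\eta L$ of these fall below $\theta^2c_V$. By (12), this has probability at most
$$4^LV^{-L+|A\setminus M|/2+3\eta L}.$$

Multiply the two bounds and sum over all $A$ with $|\partial A|/d+|A\cap M|\ge8\eta L$. The result is at most $(8V^{-\eta})^L\le e^{-2L}$ for large $V$.

For every other $A$, expansion gives $\min(|A|,L-|A|)<\varepsilon L/8$, and also $|A\cap M|<\varepsilon L/8$. So, except with probability $e^{-2L}$, every fitting pair satisfies
$$|A|<\frac{\varepsilon L}8\qquad\text{or}\qquad\Big(L-|A|<\frac{\varepsilon L}8\ \text{ and }\ |M|<\frac{\varepsilon L}4\Big). \tag{13}$$
Together with (12), this proves part 1.

### C.4 From the gap to the order bound

Let $r$ be the least even integer at least $L/(40\log(4/\varepsilon))$. Write $\Phi=\sum_{S\subset[L]}\Phi_S$ for the orthogonal Efron–Stein decomposition over seed blocks (O'Donnell, 2014, Section 8.3). Since $\mathbb E\|\Phi\|^2=L$, failure of part 2 implies
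$$\sum_{|S|\le r}\mathbb E\|\Phi_S\|^2>\varepsilon L.$$

Form a stationary chain of seeds $Z_{(0)},\dots,Z_{(r)}$, resampling each block independently with probability $1/(2r)$ at each step. The expected agreement of consecutive outputs is
$$\sum_S\Big(1-\frac1{2r}\Big)^{|S|}\mathbb E\|\Phi_S\|^2\ge\frac{\varepsilon L}2.$$
Call a step *good* if both outputs fit their seeds and agree on at least $\varepsilon L/8$ positions. A step is good with probability at least $3\varepsilon/8-2\eta\ge\varepsilon/4$.

The chain is reversible and goodness is symmetric. So its transition operator restricted to good steps, $\mathcal K$, is self-adjoint. As $r$ is even, the spectral theorem and Jensen's inequality give
$$\mathbb P(\text{all steps are good})=\langle1,\mathcal K^r1\rangle\ge\langle1,\mathcal K1\rangle^r\ge(\varepsilon/4)^r\ge(\varepsilon/4)^2e^{-L/40}. \tag{14}$$

Conditionally on the resampled sets, apply (13) to all pairs $(Z_{(j-1)},Z_{(j)})$ and $(Z_{(0)},Z_{(j)})$. It holds for all of them except with probability $2re^{-2L}$.

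Suppose it holds and all steps are good. Consecutive outputs then differ at fewer than $\varepsilon L/8$ positions. If one output is within $\varepsilon L/8$ of the first, the next is within $\varepsilon L/4$ of the first. This excludes the first alternative of (13), so the next output is also within $\varepsilon L/8$. By induction, the second alternative holds for $(Z_{(0)},Z_{(r)})$. Fewer than $L/4$ positions were therefore ever resampled.

Each position is resampled at least once with probability at least $1-e^{-1/2}>0.39$, independently. By Hoeffding's inequality,
$$\mathbb P(\text{all steps are good})\le e^{-L/30}+2re^{-2L}.$$
This contradicts (14) for large $L$. ∎

## References

- M. Agarwal and J. Kim. One-step generalization in continuous flows for categorical data. arXiv:2612.31842, 2026.
- N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
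- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 2012.
- A. Bhatt, M. Gupta, G. Kolossov and A. Montanari. Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589, 2026.
- B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.
- D. Gamarnik, A. Jagannath and A. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.
- D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 2017.
- D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
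- M. Gibson and J. Bruck. Efficient exact stochastic simulation of chemical systems with many species and many channels. *Journal of Physical Chemistry A*, 2000.
- E. Haxholli. Flow duality and source geometry for categorical generation. arXiv:2609.10863, 2026.
- F. Hu, G. Liu, Y. F. Zhang and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614, 2025.
- B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.
- P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Annals of Statistics*, 2025.
- C. Lee et al. Flow map language models: one-step language modeling via continuous denoising. Preprint, 2026.
- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
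- H. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Sahoo et al. The diffusion duality. *ICML*, 2025.
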